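# A Short Convergence Proof for Learning-based Iterations on Nonconvex Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ill-posed inverse problems are often solved by iterations that mix numerical steps with learned modules. The main theorem of Liu, Cheng, He, Fan, Lin and Luo (2018) asserts that one such scheme, iFIMA, converges to a critical point on semi-algebraic problems, whatever the modules are. The established route to such results passes through subgradient estimates and the nonsmooth Kurdyka–Łojasiewicz (KŁ) inequality. This paper gives a proof that needs neither. One chain of inequalities compares the objective values with a semi-algebraic curve, and the resulting sum telescopes. We also show that the theorem is false as printed, because its parameter condition is too weak. Our proof gives all of its conclusions under a corrected condition, which for constant parameters is necessary and sufficient.

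**Index Terms:** Nonconvex optimization, learning-based iteration, global convergence, semi-algebraic function, Moreau envelope.

## 1 Introduction

Many tasks in imaging and learning ask for a signal $x\in\mathbb R^D$ to be recovered from degraded measurements. A common formulation is

$$\min_x\ \Psi(x):=f(x)+g(x),\tag{1}$$

where the smooth term $f$ measures the misfit to the data and the nonsmooth term $g$ encodes prior knowledge. Neither term need be convex.

The classical solvers for (1) are the proximal gradient (PG) method and its accelerated variants [2], [3]. Learning-based methods replace some of their operations by trained ones [4], [5], usually at the cost of the convergence guarantee. Liu et al. [1] introduced the Flexible Iterative Modularization Algorithm (FIMA) to restore that guarantee. In each stage, arbitrary modules propose a point, a test accepts or rejects it, and a PG step follows. Their main result [1, Theorem 2] concerns the variant iFIMA. It states that the iterates are bounded, that their accumulation points are critical, and that they form a Cauchy sequence when $\Psi$ is semi-algebraic.

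Two difficulties remain. First, the Cauchy property is obtained there by appeal to KŁ theory, which is long when written out and hides the reason for convergence. Second, the proof treats a stationary point of a nonconvex function as a global minimizer. This step cannot be repaired without changing the statement.

This paper addresses both points. Its contributions are as follows.

1. We prove an abstract descent principle involving only function values (Lemma 1). It replaces both the KŁ inequality and the convergence argument built on it. Its only cited inputs are the Tarski–Seidenberg theorem and the piecewise monotonicity of semi-algebraic functions of one variable.
2. We deduce every conclusion of [1, Theorem 2], for the same problems and arbitrary modules, under a corrected parameter condition (Theorem 2). The result also covers every run for which the argument of [1] is valid.
3. We show that the correction is forced (Proposition 2). The printed statement already fails for scalar $\ell_0$-penalized least squares. For constant parameters, our proof covers exactly the range in which the statement is true.

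## 2 Related Work

### 2.1 Convergence of Classical First-order Solvers

The simplest route we know to whole-sequence convergence for (1) is the one developed in [6]–[9], which remains standard [10]. Once sufficient descent is established, it has four stages:

- bound a subgradient at each iterate by the step length;
- prove continuity of $\Psi$ along convergent subsequences, so that subgradients pass to the limit;
- invoke the nonsmooth KŁ inequality, proved in [11] by stratification;
- localize that inequality, by a trapping induction [8] or by uniformization [9], and sum a recursion derived from the concavity of the desingularizing function.

None of these stages occurs below. The two facts of real geometry that we cite are themselves prerequisites of the third stage.

The closest earlier idea is Kurdyka's *talweg* [12], a definable curve through points of nearly smallest gradient on the level sets. Its finite length yields the KŁ inequality. The idea was developed for nonsmooth functions in [13], and for sweeping processes and their discretizations in [14], [15]. We borrow from these works the selection of a worst point at each level. Our selection maximizes the Moreau envelope on a sublevel set. We then compare the selected points for stages $k$ and $k+2$ directly, without differentiating or integrating along the curve. We have not seen this comparison elsewhere.

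The one-step PG estimate (5) below is classical. Bounding a PG step by a Moreau envelope appears in [16], [17], and the envelope is used to prove Łojasiewicz inequalities for convex functions in [18].

### 2.2 Learning-based Iterative Methods

Unrolled solvers [4] and learned denoisers [5] need not decrease $\Psi$, so [1] offers two safeguards. The variant eFIMA compares objective values, as monotone accelerated methods do [3]. The variant iFIMA tests a relative optimality error, similar to the criterion of Solodov and Svaiter for monotone problems [19]. Without convexity, such a test does not by itself imply descent. The framework of [8] accordingly imposes descent as a separate condition.

## 3 The Proposed Analysis

We keep the assumptions of [1]. The gradient of $f$ is $L$-Lipschitz, $g$ is proper and lower semi-continuous, and $\Psi$ is coercive. Smoothness is global, as in the appendix of [1]; Remark 3 treats smoothness on bounded sets. The step sizes satisfy

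$$0<\gamma^-\le\gamma^k\le\gamma^+<1/L.\tag{2}$$

The algorithms of [1] list only $0<\gamma^k<1/L$, but the proofs there use (2): they need $\min_k(1/\gamma^k-L)>0$ and $1/\gamma^k$ bounded. Definitions and all proofs are in Appendix A.

### 3.1 An Abstract Descent Principle

Suppose that each point of a sequence is at least as good as a proximal point of its predecessor. Monotonicity alone makes the decreases of $\Psi$ summable. In the semi-algebraic case, so are their square roots.

**Lemma 1.** *Let $\Psi$ be proper, lower semi-continuous, coercive and semi-algebraic, and let $c>0$. Suppose that $\{v^k\}_{k\ge1}\subset\operatorname{dom}\Psi$ satisfies*

$$\Psi(v^{k+1})\le\Psi(z)+c\|z-v^k\|^2\quad\text{for all }z\in\mathbb R^D,\ k\ge1.\tag{3}$$

*Then $\Psi(v^k)$ is non-increasing and $\sum_k\sqrt{\Psi(v^k)-\Psi(v^{k+1})}<\infty$.*

### 3.2 Explicit Momentum

At stage $k$, FIMA computes $u^k=\mathcal A(x^k)$, where $\mathcal A=\mathcal A_g\circ\mathcal A_f$ is composed of arbitrary modules. It then selects a *monitor* $v^k$ and sets

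$$x^{k+1}\in\operatorname{prox}_{\gamma^kg}\big(v^k-\gamma^k\nabla f(v^k)\big).\tag{4}$$

In eFIMA, the monitor is $u^k$ if $\Psi(u^k)\le\Psi(x^k)$, and $x^k$ otherwise. The following statement therefore contains [1, Theorem 1]. Put

$$\alpha=\tfrac12(1/\gamma^+-L)>0,\qquad c=\tfrac12(1/\gamma^-+L).$$

**Theorem 1.** *Let $\{x^k\}$ follow (4), with any monitors such that $\Psi(v^k)\le\Psi(x^k)$. Then, for all $k$ and all $z\in\mathbb R^D$,*

$$\Psi(x^{k+1})+\alpha\|x^{k+1}-v^k\|^2\le\Psi(z)+c\|z-v^k\|^2.\tag{5}$$

*The sequence $\{x^k\}$ is bounded, and each of its accumulation points is critical for $\Psi$.*

### 3.3 Implicit Momentum and Error Control

The variant iFIMA has further parameters $0<2C^k<\mu^k$. It improves $u^k$ by one PG step on $\Psi^k=\Psi+\frac{\mu^k}{2}\|\cdot-x^k\|^2$:

$$w^k=u^k-\gamma^k\big(\nabla f(u^k)+\mu^k(u^k-x^k)\big),\qquad \tilde u^k\in\operatorname{prox}_{\gamma^kg}(w^k).\tag{6}$$

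The optimality error $d^k\in\partial\Psi^k(\tilde u^k)$ is computed as in [1, Sec. 3.3.1]:

$$\begin{aligned}d^k&=(\mu^k-1/\gamma^k)(\tilde u^k-u^k)+\nabla f(\tilde u^k)-\nabla f(u^k)\\&=(w^k-\tilde u^k)/\gamma^k+\nabla f(\tilde u^k)+\mu^k(\tilde u^k-x^k).\end{aligned}\tag{7}$$

> **Algorithm 1** (iFIMA [1]). Given $x^0$, repeat for $k=0,1,\dots$
>
> 1. Compute $u^k=\mathcal A(x^k)$, and then $\tilde u^k$ and $d^k$ from (6) and (7).
> 2. If $\|d^k\|\le C^k\|\tilde u^k-x^k\|$, set $v^k=\tilde u^k$. Otherwise set $v^k=x^k$.
> 3. Compute $x^{k+1}$ from (4).

The proof of [1, Proposition 1] claims that an accepted point decreases $\Psi$ with coefficient $\mu^k/2-C^k$. The coefficient that holds in general is the following.

**Proposition 1.** *Every stage of iFIMA satisfies*

$$\Psi(v^k)\le\Psi(x^k)-\beta^k\|v^k-x^k\|^2,\qquad \beta^k:=\mu^k-C^k-\tfrac12(L+1/\gamma^k).\tag{8}$$

Together with Lemma 1, this gives the main theorem.

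**Theorem 2.** *Let $\{x^k\}$ be generated by iFIMA with arbitrary modules. Suppose that $\inf_k\beta^k>0$ or, more generally, that for some $\beta>0$ the run satisfies*

$$\Psi(v^k)\le\Psi(x^k)-\beta\|v^k-x^k\|^2\quad\text{for all }k.\tag{9}$$

*Then $\{x^k\}$ is bounded and each of its accumulation points is critical for $\Psi$. If $\Psi$ is semi-algebraic, then $\sum_k\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ is a Cauchy sequence and converges to a critical point.*

**Remark 1.** The argument of [1] takes $\inf_k(\mu^k/2-C^k)$ to be positive, and asserts that $\tilde u^k$ globally minimizes $\Psi^k-\langle d^k,\cdot\rangle$. This assertion is true if, for example, $\Psi^k$ is convex. Whenever it is true, comparing an accepted $\tilde u^k$ with $x^k$ gives

$$\Psi(\tilde u^k)+\tfrac{\mu^k}{2}\|\tilde u^k-x^k\|^2\le\Psi(x^k)+\langle d^k,\tilde u^k-x^k\rangle\le\Psi(x^k)+C^k\|\tilde u^k-x^k\|^2,$$

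so (9) holds. Theorem 2 thus covers every run to which the original argument applies.

**Remark 2.** One can also fix any $\beta>0$ and add the inequality in (9) to the acceptance test. The proof of Theorem 2 then applies on the whole original range $0<2C^k<\mu^k$.

#### 3.3.1 The Exact Range of the Parameters

For the unmodified algorithm, the condition $0<2C^k<\mu^k$ is not enough.

**Proposition 2.**

*(a) There is a scalar $\ell_0$-penalized least-squares problem, with an affine module and constant parameters admitted by [1], on which iFIMA cycles through a non-critical point.*

*(b) Let $L>0$, $0<\gamma<1/L$ and $0<2C<\mu$ satisfy $2(\mu-C)\le L+1/\gamma$. Then iFIMA with these parameters has a non-convergent run on a semi-algebraic problem satisfying our assumptions.*

Theorem 2 and part (b) together settle the case of constant parameters.

**Corollary 1.** *Fix $L>0$, $0<\gamma<1/L$ and $0<2C<\mu$. The conclusions of [1, Theorem 2] hold for all admissible problems, modules and runs if and only if*

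$$2(\mu-C)>L+1/\gamma.$$

## 4 Applications

The non-blind deconvolution model of [1] has a least-squares fidelity $f(x)=\|y-\mathbf Dx\|^2$ and a sparsity prior. The objective is semi-algebraic and coercive for $g(x)=\lambda\sum_i|x_i|^q$ with $\lambda>0$ and rational $q\in(0,1)$. The same holds for $g=\lambda\|\cdot\|_0$ when $\mathbf D$ is injective.

Since $f$ is convex here, the term $L/2$ can be omitted in the proof of Proposition 1. The descent coefficient becomes $\mu-C-1/(2\gamma)$, which is at least $\mu/2-C$ when $\mu\ge1/\gamma$. For this model, the constant parameters of [1] therefore guarantee convergence with any trained module, provided that also $\mu\ge1/\gamma$.

## 5 Conclusion

Convergence of iFIMA follows from two one-step estimates and a comparison with one semi-algebraic curve. The same estimates identify the exact range of constant parameters in which the theorem of [1] holds. The proof applies unchanged in any o-minimal structure on the real field. We have not addressed the corollaries of [1] on rates and multiple blocks.

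## Appendix A: Proofs

### A.1 Preliminaries

As in [1], *coercive* means bounded below and tending to $+\infty$ as $\|x\|\to\infty$. Since $\Psi$ is also lower semi-continuous, its sublevel sets are compact.

A point $x^*\in\operatorname{dom}\Psi$ is *critical* if $0$ belongs to the limiting subdifferential $\partial\Psi(x^*)$. It suffices that $0$ be a Fréchet subgradient, that is, $\Psi(z)\ge\Psi(x^*)-o(\|z-x^*\|)$ as $z\to x^*$.

We write $\operatorname{prox}_{\gamma g}(w)$ for the set of minimizers of $g+\frac1{2\gamma}\|\cdot-w\|^2$, and the algorithms may use any of them. Lipschitz continuity of $\nabla f$ gives

$$|f(z)-f(v)-\langle\nabla f(v),z-v\rangle|\le\tfrac L2\|z-v\|^2.\tag{10}$$

A set is *semi-algebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semi-algebraic if its graph is. We use two textbook facts.

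**(F1) Tarski–Seidenberg** [20, Sec. 2.2]. A set defined from semi-algebraic sets by finitely many logical connectives and quantifiers over real variables is semi-algebraic.

**(F2) Monotonicity** [21, Ch. 3, (1.2)]. A semi-algebraic function $(a,b)\to\mathbb R$ is monotone, possibly constant, on $(a,a+\varepsilon)$ for some $\varepsilon>0$.

### A.2 The Abstract Descent Principle

#### A.2.1 Proof of Lemma 1

Put $t_k=\Psi(v^k)$. Taking $z=v^k$ in (3) shows that $t_k$ is non-increasing, so it has a finite limit $t_*$. We may assume that $t_k>t_*$ for all $k$, since otherwise the series has finitely many nonzero terms.

The Moreau envelope

$$e(v)=\inf_z\ \{\Psi(z)+c\|z-v\|^2\}$$

is finite, and it is upper semi-continuous as an infimum of continuous functions. For $t\in(t_*,t_1]$, its maximizers on the nonempty compact set $\{\Psi\le t\}$ therefore form a nonempty compact set. Let $p(t)$ be the lexicographically smallest of them.

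The map $p$ takes values in $\{\Psi\le t_1\}$, so it is bounded. It is semi-algebraic by (F1), because infima, maximizers and the lexicographic order are all expressed by quantifiers and inequalities.

The key estimate is

$$t_{k+1}\ \le\ e(v^k)\ \le\ e(p(t_k))\ \le\ t_{k+2}+c\,\|p(t_{k+2})-p(t_k)\|^2.\tag{11}$$

The first inequality is (3). The second holds because $v^k\in\{\Psi\le t_k\}$. For the third, take $z=p(t_{k+2})$ in the definition of $e$ and use $\Psi(p(t_{k+2}))\le t_{k+2}$. It follows that

$$\sqrt{t_{k+1}-t_{k+2}}\ \le\ \sqrt c\,\sum_{i=1}^D|p_i(t_k)-p_i(t_{k+2})|.$$

By (F2) and $t_k\downarrow t_*$, each bounded sequence $\{p_i(t_k)\}_k$ is eventually monotone. Its differences $p_i(t_k)-p_i(t_{k+2})$ thus eventually have one sign, and the sum of their absolute values telescopes to a finite number. ∎

### A.3 Explicit Momentum

#### A.3.1 Proof of Theorem 1

By (4), the point $x^{k+1}$ minimizes

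$$Q(z)=g(z)+f(v^k)+\langle\nabla f(v^k),z-v^k\rangle+\tfrac1{2\gamma^k}\|z-v^k\|^2.$$

By (10) and (2), every $z$ satisfies

$$\Psi(z)+\alpha\|z-v^k\|^2\le Q(z)\le\Psi(z)+c\|z-v^k\|^2.$$

Hence $Q(x^{k+1})\le Q(z)$ gives (5). In particular, $\Psi(x^1)<\infty$. Taking $z=v^k$ gives

$$\Psi(x^{k+1})+\alpha\|x^{k+1}-v^k\|^2\le\Psi(v^k)\le\Psi(x^k).\tag{12}$$

So $\{x^k\}_{k\ge1}$ lies in a compact sublevel set. Also $x^{k+1}-v^k\to0$, because $\Psi$ is bounded below.

If $x^{k_j+1}\to x^*$, then $v^{k_j}\to x^*$ as well. Lower semi-continuity and (5) give

$$\Psi(x^*)\le\Psi(z)+c\|z-x^*\|^2\quad\text{for all }z,$$

so $x^*$ is critical. ∎

### A.4 Implicit Momentum

#### A.4.1 Proof of Proposition 1

If the proposal is rejected, there is nothing to prove. Otherwise, drop the index $k$ and put $h=\tilde u-x$. Comparing $\tilde u$ with $x$ in the proximal problem (6) gives

$$g(\tilde u)\le g(x)+\tfrac1{2\gamma}\big(\|x-w\|^2-\|\tilde u-w\|^2\big)=g(x)+\tfrac1\gamma\langle w-\tilde u,h\rangle+\tfrac1{2\gamma}\|h\|^2.$$

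By (10),

$$f(\tilde u)\le f(x)+\langle\nabla f(\tilde u),h\rangle+\tfrac L2\|h\|^2.$$

Add these inequalities and use the second line of (7):

$$\Psi(\tilde u)\le\Psi(x)+\langle d-\mu h,h\rangle+\tfrac12(L+1/\gamma)\|h\|^2.$$

The acceptance test gives $\langle d,h\rangle\le C\|h\|^2$, and (8) follows. ∎

#### A.4.2 Proof of Theorem 2

By Proposition 1, inequality (9) holds under either hypothesis. Theorem 1 then gives boundedness and the criticality of accumulation points.

Now let $\Psi$ be semi-algebraic. Since $\Psi(v^{k+1})\le\Psi(x^{k+1})$, inequality (5) shows that the monitors satisfy (3). By (12) and (9), for $k\ge1$,

$$\alpha\|x^{k+1}-v^k\|^2+\beta\|v^{k+1}-x^{k+1}\|^2\le\Psi(v^k)-\Psi(v^{k+1}).$$

Lemma 1 therefore shows that $\sum_k\|x^{k+1}-v^k\|$ and $\sum_k\|v^k-x^k\|$ are finite. By the triangle inequality, so is $\sum_k\|x^{k+1}-x^k\|$. ∎

**Remark 3.** It suffices that $\nabla f$ be Lipschitz on bounded sets, with modulus $L$ on a convex set containing all $x^k$ and $v^k$. Inequalities (8) and (12) are then unchanged, so for $k\ge1$ these points lie in the compact set $S=\{\Psi\le\Psi(x^1)\}$. For $z\in S$, inequality (5) holds once $c$ is enlarged using a modulus on a ball containing $S$. For $z\notin S$, it follows from (12). The rest of the proof is the same.

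#### A.4.3 Proof of Proposition 2

(a) On $\mathbb R$, take

$$f(x)=\tfrac12(x-8)^2,\qquad g(x)=24\|x\|_0,\qquad \mathcal A(x)=4-\tfrac45x,$$

with $L=\mu=1$ and $\gamma=C=\frac14$. The objective is coercive and semi-algebraic. The proximal map sends $w$ to $w$ if $w^2>12$, and to $0$ if $w^2<12$. Formula (6) reads $w=u/2+x/4+2$. The stages starting from $0$ and from $5$ are:

| $x^k$ | $u^k$ | $w^k$ | $\tilde u^k$ | $d^k$ | $v^k$ | $v^k-\gamma f'(v^k)$ | $x^{k+1}$ |
|---|---|---|---|---|---|---|---|
| $0$ | $4$ | $4$ | $4$ | $0$ | $4$ | $5$ | $5$ |
| $5$ | $0$ | $13/4$ | $0$ | $0$ | $0$ | $2$ | $0$ |

Both proposals are accepted with zero error, so the iterates are $0,5,0,5,\dots$. The point $5$ is not critical, since $\Psi'(5)=-3$.

(b) Put $\kappa=L+1/\gamma$, so that $\mu<2(\mu-C)\le\kappa$. On $\mathbb R$, let $f(x)=-\frac L2x^2$, and let $g$ be $0$ on $\{-1,1\}$ and $+\infty$ elsewhere. Then $\Psi$ is coercive and semi-algebraic, and the proximal map is the projection onto $\{-1,1\}$. Take

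$$\mathcal A(x)=-\Big(1+\frac{2C}{\kappa-\mu}\Big)x.$$

For $x=\pm1$, formula (6) gives

$$w=\gamma\big((\kappa-\mu)u+\mu x\big)=-\gamma(\kappa-2\mu+2C)\,x.$$

This is a nonnegative multiple of $-x$. So $\tilde u=-x$ is a projection of $w$, and it is the only one unless $2(\mu-C)=\kappa$.

By (7), $d=(\mu-\kappa)(\tilde u-u)=-2Cx$. Hence $|d|=C|\tilde u-x|$ and the proposal is accepted. Step (4) then projects $-(1+\gamma L)x$ to $-x$. Starting from $x^0=1$, we obtain $x^k=(-1)^k$. ∎
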